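# Sharp misclassification rates for hinge-loss Gibbs posteriors over all priors and temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai (2024) bounds the misclassification excess risk of a Gibbs posterior whose convex loss is $L$-Lipschitz in the parameter and satisfies a Bernstein condition with constant $K$. For a Gaussian prior in dimension $d$, the bound has order $KL^2d\log(n)/n$. We determine how far this can be improved for the hinge loss. If the Bayes risk is at most $\eta$, a Gaussian prior at low temperature attains
$$\frac{KL^2}{n}\Big(\sqrt\eta+\frac{L}{\sqrt n}\Big)$$
in every dimension. In high dimension, no prior and no temperature improves this by more than a constant factor, for either a posterior draw or the posterior mean. The lower bound holds for $100/n\le\eta\le1/\log n$ and, up to logarithms, for $K^2L^4\le n\le K^2L^5$. Beyond this range, a fixed prior achieves exponentially small risk. Inside it, a prior learned from part of the sample already does so.

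## 1 Introduction and motivation

PAC-Bayesian classifiers are usually computed with a convex surrogate in place of the 0-1 loss (Catoni, 2007; Alquier, 2024). Mai (2024) obtains misclassification bounds for them by first bounding the surrogate excess risk and then applying the calibration inequality of Bartlett et al. (2006). His Lipschitz and Bernstein conditions are both stated in the Euclidean norm of the parameter. We ask what the best Gibbs posterior can achieve under these conditions.

Let $Z=(X,Y)$ take values in $\mathcal X\times\{-1,1\}$, and put $p(x)=\mathbb P(Y=1\mid X=x)$. A parameter $\theta$ defines a score $f_\theta$ and the classifier $\operatorname{sign}f_\theta$. Its misclassification excess risk is
$$\mathcal E(\theta)=\mathbb P\big(Y\ne\operatorname{sign}f_\theta(X)\big)-R^*_{0/1},\qquad R^*_{0/1}=\mathbb E\min\{p(X),1-p(X)\}.$$
We give upper and lower bounds on the worst-case value of $\mathcal E$ for the best prior and temperature. They match up to universal constants in $n$, $L$, $K$ and the Bayes risk. With few wrong labels, the rate is $KL^3/n^{3/2}$.

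The closest earlier work is in stochastic convex optimization, where this Bernstein condition is called quadratic growth. Liu et al. (2018) prove a surrogate rate of order $d\log(n)/n$ for empirical risk minimization. Multi-stage gradient methods remove the dimension (Hazan and Kale, 2014; Liu et al., 2018). Without a growth condition, Shalev-Shwartz et al. (2010), Feldman (2016) and Burla and Livni (2026) construct convex problems whose empirical minimizers overfit. Kale et al. (2021) defeat every regularizer, using losses that are convex only on average. These results concern the loss being minimized, whose excess risk is here much larger than $\mathcal E$ (Remark 1).

In classification, the lower bounds of Long and Servedio (2010) and Diakonikolas et al. (2019) use models in which the surrogate minimizer is a poor classifier. In ours it is the Bayes classifier. Zhu et al. (2026) prove lower bounds for PAC-Bayesian rules with specially constructed priors. Ours holds for every prior.

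Section 2 states the matching bounds. Section 3 applies them to exact recovery of the Bayes classifier and to data-dependent priors. Section 4 discusses what remains open, and Appendix A contains the proofs.

## 2 Main result

### 2.1 PAC-Bayesian framework

Let $\Theta$ be the closed unit ball of $\mathbb R^d$; other radii follow by rescaling. Given an i.i.d. sample $Z_1,\dots,Z_n$, define
$$\ell(\theta,Z)=(1-Yf_\theta(X))_+,\qquad r_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,Z_i),\qquad R(\theta)=\mathbb E\,\ell(\theta,Z).$$
Let $\theta^*$ minimize $R$ over $\Theta$. For a prior $\pi$ on $\Theta$ and $\lambda>0$, the Gibbs posterior is
$$\hat\rho_\lambda(d\theta)\propto e^{-\lambda r_n(\theta)}\pi(d\theta).$$
A *Gibbs estimator* $\hat\theta$ is either a draw from $\hat\rho_\lambda$ or its mean. Every result holds for both. Probabilities and expectations include the randomness of the draw, and $c,C$ denote positive universal constants.

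### 2.2 Main result

#### 2.2.1 Assumptions

**Assumption 1 (Convex Lipschitz loss).** Almost surely, $\ell(\cdot,Z)$ is convex and $L$-Lipschitz on $\Theta$, where $L\ge1$.

**Assumption 2 (Bernstein condition).** For all $\theta\in\Theta$, $\|\theta-\theta^*\|^2\le K[R(\theta)-R(\theta^*)]$.

**Assumption 3 (Well-specified model).** $R(\theta^*)=2R^*_{0/1}$, which is the smallest hinge risk of any measurable score.

**Assumption 4 (Margin condition).** Almost surely, $|2p(X)-1|\ge1/2$.

The Lipschitz, Bernstein and margin conditions are those of Mai (2024), with the margin fixed. Convexity in $\theta$ and Assumption 3 are used implicitly there, in the Jensen step and the calibration step. Our upper bounds do not need Assumption 4. We include it to strengthen the lower bound.

Assumptions 1 and 2 imply $KL\ge1$, since some $\theta\in\Theta$ is at distance at least one from $\theta^*$. Given an upper bound $\eta$ on the Bayes risk, put
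$$N=\frac{n}{K^2L^2},\qquad \Psi_n=\frac{KL^2}{n}\Big(\sqrt\eta+\frac L{\sqrt n}\Big).$$

#### 2.2.2 Main results

For $\vartheta\in\Theta$, let $\pi_\vartheta$ be the law $\mathcal N(\vartheta,\sigma^2I_d)$ conditioned on $\Theta$, where $\sigma^{-2}=64L^2(d+n)$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $R^*_{0/1}\le\eta$ and $n\ge\max(2,L^2)$. With the prior $\pi_0$ and $\lambda=8n(d+n)$,*
$$\mathbb E\,\mathcal E(\hat\theta)\le C\Psi_n.$$

The tuning uses neither $K$ nor $\eta$.

The lower bound is proved in one fixed model, which we call the *concave model*. Here $\mathcal X$ is the set of concave $L$-Lipschitz functions on $\Theta$ bounded by $1+2L$ in absolute value, and $f_\theta(x)=x(\theta)$. A concave score is an infimum of affine scores. This is therefore multiple-instance classification, in which a bag is positive when all its members are. The loss is bounded by $2+2L$, so the constant $\overline C$ of Mai (2024) has order $KL^2$.

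**Theorem 2.** *There are universal constants $n_0,c>0$ with the following property. Suppose that $n\ge n_0$, $d\ge n^{12}$, $KL\ge100$ and*
$$L^2\log n\le N\le\frac{L^3}{\log n},\qquad \frac{100}n\le\eta\le\frac1{\log n}.\tag{1}$$
*For every prior $\pi$ on $\Theta$ and every $\lambda>0$, there is a finitely supported distribution in the concave model that satisfies Assumptions 1–4 and $R^*_{0/1}\le\eta$, and for which*
$$\mathbb P\big(\mathcal E(\hat\theta)\ge c\Psi_n\big)\ge\tfrac12.$$

The prior needs no symmetry or regularity. Both $\pi$ and $\lambda$ may depend on $n,d,L,K,\eta$. Together, the two theorems give the exact rate.

**Corollary 1.** *Under the conditions of Theorem 2,*
$$c\Psi_n\le\inf_{\pi,\lambda}\ \sup_{\mathbb P}\ \mathbb E\,\mathcal E(\hat\theta)\le C\Psi_n,$$
*where the supremum is over distributions in the concave model satisfying Assumptions 1–4 and $R^*_{0/1}\le\eta$.*

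**Remark 1.** Theorem 1 cannot be obtained by calibration. By Lemma 1, $\mathcal E(\theta)>0$ implies $\|\theta-\theta^*\|\ge1/L$. Under the conditions of Theorem 2, every Gibbs estimator therefore has worst-case expected hinge excess risk at least $1/(2KL^2)$. This exceeds $\Psi_n$ by a factor of at least $N/(2L^2)$.

**Remark 2.** The rate can be written as
$$\Psi_n=N^{-1/2}\big(L\sqrt{\eta/n}+L^2/n\big).$$
The first factor is the distance by which the sample-averaged estimator can be displaced from $\theta^*$. The second is the slope that displaces it. Wrong labels contribute $L\sqrt{\eta/n}$, and a prior strong enough to stabilize predictions contributes $L^2/n$. The lower bound shows that a weaker prior loses at least as much on unseen examples.

#### Examples

**Example 1 (Gaussian prior).** Example 2 of Mai (2024) gives the order $KL^2d\log(n)/n$. For $n\ge L^2$, Theorem 1 removes the factor $d\log n$ at every noise level. If $R^*_{0/1}\le L^2/n$, it gains a further factor $L/\sqrt n$.

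**Example 2 (Polynomial scaling).** Take $L=n^{2/5}$, $K=100/L$, $\eta=n^{-1/5}$ and $d\ge n^{12}$. Condition (1) holds for large $n$. The best Gibbs posterior then has worst-case excess risk of order exactly $n^{-7/10}$, while $KL^2/n$ has order $n^{-3/5}$.

## 3 Application

### 3.1 Exact recovery of the Bayes classifier

Theorem 2 shows that every fixed prior can miss the Bayes classifier with probability $1/2$ when $N$ is as large as $L^3/\log n$. This endpoint is sharp up to logarithms.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $n\ge3$. With the prior $\pi_0$ and $\lambda=4KL/\sigma^2$,*
$$\mathbb P\big(\mathcal E(\hat\theta)>0\big)\le C\exp\Big(-\frac{cN}{L^3\log n}\Big).$$

The sample size from which the best fixed prior recovers the Bayes classifier in every dimension is thus $K^2L^5$, up to logarithms. The principle that uniformly accurate scores give exponential rates is due to Koltchinskii and Beznosova (2005) and Audibert and Tsybakov (2007). See Cabannes and Vigogna (2023) for the hinge loss.

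### 3.2 Data-dependent priors

Learning the prior on part of the sample goes back to Ambroladze et al. (2007). Dziugaite et al. (2021) show that it can be necessary for tight PAC-Bayesian *bounds*. In our setting it is also necessary for a small *risk* of the Gibbs posterior.

We use the doubling scheme of Hazan and Kale (2014). Take disjoint blocks of sizes $n_j=2^{j-1}$ for $1\le j\le j_*=\lfloor\log_2(n+1)\rfloor$. Put $\vartheta_0=0$. Let $\vartheta_j$ minimize over $\Theta$ the empirical risk of block $j$ plus $\|\theta-\vartheta_{j-1}\|^2/(4K)$.

**Theorem 4.** *Under Assumptions 1–3, the Gibbs estimators computed on the last block, with prior $\pi_{\vartheta_{j_*-1}}$ and $\lambda=2K/\sigma^2$, satisfy*
$$\mathbb P\big(\mathcal E(\hat\theta)>0\big)\le C\exp(-cN/L^2).$$

**Remark 3.** In Example 2, the learned prior has excess risk at most $Ce^{-cn^{1/5}}$. Every fixed prior has worst-case excess risk at least $cn^{-7/10}$.

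## 4 Concluding discussions

In the range (1), the best hinge-loss Gibbs posterior has dimension-free misclassification rate $\Psi_n$. A Gaussian prior attains it, and improving on it with a Gibbs posterior requires data-dependent tuning.

Some cases remain open. For $\eta>1/\log n$, applying Theorem 2 with $\eta=1/\log n$ leaves a gap of order at most $\sqrt{\log n}$. For $\eta=0$ we have only the upper bound, because our construction uses a few wrong labels to defeat nearly flat priors. The lower bound uses nonlinear scores and makes no claim about linear classifiers. Finally, we have not optimized the dimension $n^{12}$.

## A Proofs

The four lemmas used below are stated and proved in Section A.3.

### A.1 Proofs for Section 2

**Proof of Theorem 1.** Put $\mu=1/(\lambda\sigma^2)=8L^2/n$, and let $\tilde\theta$ minimize $r_n(\theta)+\mu\|\theta\|^2/2$ over $\Theta$. Define
$$\theta_k=\mathbb E[\tilde\theta\mid Z_1,\dots,Z_k],\qquad V_k=\mathbb E\|\theta_k-\theta^*\|^2,\qquad W_k=V_{k+1}-V_k=\mathbb E\|\theta_{k+1}-\theta_k\|^2.$$
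Conditioning $\theta_{k+1}-\theta_k$ on $Z_{k+1}$ and using symmetry gives $W_k\ge W_0$.

By independence, the Lipschitz property and Jensen's inequality,
$$\mathbb ER(\theta_k)=\mathbb E\ell(\theta_k,Z_{k+1})\le\mathbb E\ell(\theta_{k+1},Z_{k+1})+L\sqrt{W_k}\le\mathbb Er_n(\tilde\theta)+L\sqrt{W_k}.$$
Assumption 2 and Lemma 2(b) then give
$$V_k/K\le\mu\sqrt{V_0}+L\sqrt{W_k}.\tag{2}$$

Let $k_0=\lceil n/2\rceil$. We claim that $V_{k_0}\le256/N$. Since $n\ge L^2$, this is clear if $V_{k_0}\le4K^2\mu^2$. Otherwise, (2) gives $W_k\ge V_k^2/(4K^2L^2)$ for $k_0\le k<n$. As $V_k\le4\le4K^2L^2$,
$$\frac1{V_k}-\frac1{V_{k+1}}\ge\frac1{4K^2L^2+V_k}\ge\frac1{8K^2L^2}.$$
Summing over these $n-k_0\ge n/3$ indices gives $V_{k_0}\le24/N$, which proves the claim. Consequently,
$$V_0\le256/N,\qquad W_0\le V_{k_0}/k_0\le512/(nN).$$

Let $\omega$ be the weight of Lemma 1. By Jensen's inequality given $Z_1$, the Cauchy–Schwarz inequality and Lemma 1,
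$$\mathbb E[\omega(Z_1)\ell(\tilde\theta,Z_1)]\ge\mathbb E[\omega(Z_1)\ell(\theta_1,Z_1)]\ge\mathbb E[\omega(Z_1)\ell(\theta_0,Z_1)]-L\sqrt{2\eta W_0}\ge R(\theta^*)-L\sqrt{2\eta W_0}.$$
Subtracting this from the bound of Lemma 2(b) gives
$$\mathbb E[(1-\omega(Z_1))\ell(\tilde\theta,Z_1)]\le\mu\sqrt{V_0}+L\sqrt{2\eta W_0}\le128\,\Psi_n.\tag{3}$$

Now compute $\hat\theta'$ and $\tilde\theta'$ after replacing $Z_1$ by an independent copy. By Lemma 2(a) and (d), with conditional probability at least $1-e^{-n}$ given the data,
$$\|\hat\theta'-\tilde\theta\|\le\|\hat\theta'-\tilde\theta'\|+\|\tilde\theta'-\tilde\theta\|\le1/(2L).$$
On this event, an error of $\hat\theta'$ at $Z_1$ forces $\ell(\tilde\theta,Z_1)\ge1/2$. Lemma 1 and (3) give $\mathbb E\mathcal E(\hat\theta)\le256\Psi_n+e^{-n}$. Finally, $e^{-n}\le n^{-3/2}\le\Psi_n$. ∎

**Proof of Theorem 2.** All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in the other parameters. The hypotheses imply $L\ge\log^2n$ and $L^2\le N\le n/10^4$. Put
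$$c_0=10^{-5},\quad a=\frac{c_0}{\sqrt N},\quad G=\frac{La}{\sqrt{n\log n}}=\frac{c_0}{KN\sqrt{\log n}},\quad\delta=\frac8L,\quad\mu_0=\frac{4\delta}K.$$
For large $n$, (1) gives
$$La\le1,\quad a\log n=o(1),\quad\mu_0\le\min(1,1/K),\quad c_0\Psi_n\le2G\le1,\quad L/n^2=o(G).\tag{4}$$

Let $g\ge0$ be convex, $L$-Lipschitz and zero at $\theta^*$. A *positive example with loss $g$* is the covariate $x=1-g$ with $p(x)=1$. Its hinge loss is $g$, and it is misclassified whenever $g(\theta)\ge2$.

*Step 1: high temperatures.* Given an orthonormal basis $(e_i)$ and $s_*\in[0,1/4]$, write $s=\langle\theta,e_1\rangle$ and put $\theta^*=(s_*+\delta)e_1$. Let $\mathbb P_1$ generate a positive example with loss
$$\frac2K\|\theta-\theta^*\|^2+B\,\frac L2|s-s_*-\delta|,\qquad B\sim\operatorname{Bernoulli}(c_0\Psi_n).$$
Assumptions 1–4 hold, and the Bayes risk is zero. If $|s-s_*|\le\delta/2$, then $\mathcal E(\theta)\ge c_0\Psi_n$. It therefore suffices, for both estimators, to show that with probability at least $3/4$,
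$$\hat\rho_\lambda(|s-s_*|\le\delta/4)\ge1-e^{-n}.\tag{5}$$

Suppose that $\lambda L\le n^{10}$, and take $s_*=0$. Averaging the spherical cap bound over a uniform direction gives an $e_1$ with
$$\pi(|s|>\delta/4)\le2e^{-d\delta^2/32}\le2e^{-2n^{11}}.$$
Since $d\hat\rho_\lambda/d\pi\le e^{2\lambda L}$, (5) follows. From now on, $\lambda L>n^{10}$.

*Step 2: a point at which the slope of the prior is controlled.* Take $D$ from Lemma 3, and take the basis and the function $h$ from Lemma 4. Write the first $D$ coordinates of $\theta$ as $(s,t,w,y)$, with the block sizes of Lemma 3. Let $\tau$ be the norm of the remaining coordinates.

Let $\Lambda:\mathbb R\to\mathbb R$ have derivative $\Lambda'(s)=\mu_0n^{-10(s-1/2)_+}$. Choose $(s_*,\tau_*)$ to minimize
$$h(S,\tau)-\Lambda(S)+2\tau^2/K\quad\text{over }\{S,\tau\ge0:\ S^2+\tau^2\le1\}.$$
Call $\theta'$ a *competitor* if its first $D$ coordinates have norm $s_*$ and the others have norm $\tau_*$.

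Every empirical risk below is an $L$-Lipschitz function of $(s,t,w,y,\tau)$. Since $\Lambda$ is increasing, Lemma 4 shows that, with posterior probability at least $1-e^{-n}$, every competitor satisfies
$$r_n(\theta)+\Lambda(s)-\Lambda(s_*)-\frac2K(\tau^2-\tau_*^2)\le r_n(\theta')+\frac{9L}{n^2}.\tag{6}$$

*Step 3: the case $s_*\le1/4$.* Use $\mathbb P_1$ and a competitor with $(s,t,w,y)=(s_*,0,0,0)$. With probability at least $9/10$, the fraction of examples with $B=1$ is at most $10c_0\Psi_n$. Since $(s-1/2)_+\le(s-s_*)^2$,
$$\Lambda(s)-\Lambda(s_*)\ge\mu_0(s-s_*)-\mu_0(s-s_*)^2.$$
The terms linear in $s-s_*$ cancel in (6) because $\mu_0=4\delta/K$. We obtain
$$(s-s_*)^2/K\le40c_0\Psi_n+9L/n^2=O(G)=o(\delta^2/K).$$
This proves (5). From now on, $s_*>1/4$.

*Step 4: the main distribution.* Put $\mu_*=\Lambda'(s_*)$ and $\beta=\mu_*+L\sqrt{\eta/n}$. Choose $q,m,\kappa$ as follows.

- **Case A: $\beta\ge L^2/n$.** Take $q=\lceil256/(La)^2\rceil$, $m=1$ and $\kappa=10^{-5}c_0\Psi_n$.
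- **Case B: $\beta<L^2/n$.** Take $q=\lfloor\sqrt N\rfloor$, $m=\lfloor(La)^2q/256\rfloor$ and $\kappa=m/(10n)$.

Note that $L^2/\sqrt N\ge\sqrt L\to\infty$. In Case A this gives $q=o(\sqrt N)$. In Case B, $m$ has order $L^2/\sqrt N$ and $\Psi_n\le2L^2/(n\sqrt N)$. So in both cases,
$$2\le q\le\sqrt N,\qquad La\sqrt{q/m}\ge16,\qquad c\Psi_n\le\kappa\le1.\tag{7}$$
Set
$$\Delta=40a^2q\le40c_0a,\qquad s_0=\min(1,s_*+a-\Delta),\qquad\theta^*=s_0e_1.$$
Put $v=(s_0-s,t,w,y)$, so that $\|\theta-\theta^*\|^2=\|v\|^2+\tau^2$. Take the functions $g_{j,\epsilon}$ of Lemma 3, and let
$$\alpha(\tau)=\frac2K\tau^2+\frac{16}K(\tau-\tau_*)_+.$$

The distribution $\mathbb P_2$ draws $j$ uniformly from $[M]$. It then generates one of the following, each with probability $1/2$.

- An *affine example*, with score $1-Lw_j$. Its label is $-1$ with probability $2\eta$ and $+1$ otherwise.
- A positive example with loss
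$$\alpha(\tau)+\frac L4g_{j,\epsilon}(v)+B\,\frac L4\Big\|y^j-\frac{\epsilon\,y^0}{\sqrt m}\Big\|,\tag{8}$$
where $\epsilon$ is a uniform sign and $B\sim\operatorname{Bernoulli}(\kappa)$, independently.

All losses are convex, and they are $L$-Lipschitz because $20/K+L/4+\sqrt2L/4\le L$. Every score equals $1$ at $\theta^*$. Hence Assumptions 1, 3 and 4 hold, and $R^*_{0/1}=\eta$. Lemma 3(a) gives
$$\|v\|^2\le(4+176c_0KL)\bar g(v)\le KL\,\bar g(v)/8.$$
Since $R(\theta)-R(\theta^*)\ge\tau^2/K+L\bar g(v)/8$, Assumption 2 holds as well.

For each $j$, at least one sign $\epsilon$ makes the last norm in (8) at least $\|y^0\|/\sqrt m$. By (7),
$$\|y^0\|\ge a\sqrt q/2\quad\Longrightarrow\quad\mathcal E(\theta)\ge\kappa/4.\tag{9}$$

*Step 5: the sample and the competitor.* Let $n'$ be the number of examples of type (8), and $k$ the number of labels equal to $-1$. Consider the event on which:

- all $n$ indices $j$ are distinct;
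- $|n'-n/2|\le2\sqrt n$;
- $k\ge n\eta/2$;
- at most $10n\kappa$ examples have $B=1$.

By the union bound and the inequalities of Chebyshev and Markov, it fails with probability at most $\frac1{40}+\frac1{16}+\frac1{25}+\frac1{10}<\frac14$. Fix a sample in this event.

Define $\xi\in\Xi$ by $\xi_j=\epsilon$ for each observed pair $(j,\epsilon)$, and $\xi_j=0$ elsewhere. In Case A, put $\chi=0$. In Case B, put $\chi_j=\xi_j/\sqrt m$ on the examples with $B=1$, and $\chi_j=0$ elsewhere. In both cases $\|\chi\|\le1$.

The competitor has $t'=a$ and $y'=aJ\varphi(\xi)\otimes(1,\chi)$. It has $w'_j=a/\sqrt k$ at the indices labelled $-1$, and $w'_j=0$ elsewhere. By Lemma 3(b), $\|(t',w',y')\|^2\le10a^2q$. Thus
$$s'=\big(s_*^2-\|(t',w',y')\|^2\big)^{1/2}\in[s_*-\Delta,s_*],\qquad0\le s_0-s'\le a.$$
Lemma 3(b) now gives $g_\xi(v')=0$.

Let $\Pi$ be the contribution of the last term of (8) to $r_n(\theta')$. In Case B, $\Pi=0$. In Case A, $La\sqrt q\le17$, so $\Pi\le85\kappa$.

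*Step 6: consequences of (6).* Let $\theta$ satisfy (6), write $g_\xi=g_\xi(v)$, and take $t^\circ$ from Lemma 3(c). We bound three groups of terms.

First, since $1/4\le n'/n\le1$, considering $\tau\le\tau_*$ and $\tau>\tau_*$ separately gives
$$\frac{n'}n\big(\alpha(\tau)-\alpha(\tau_*)\big)\ge\frac2K(\tau^2-\tau_*^2).$$

Second, the affine examples contribute exactly $(2k-La\sqrt k)/n$ to $r_n(\theta')$. They contribute at least $(2k-L\sqrt k\|w\|)/n$ to $r_n(\theta)$. The difference is at least
$$\frac{L\sqrt k}n(a-t^\circ-4g_\xi).$$

Third, $s\ge s_0-t^\circ-4g_\xi$, and by (4), $\Lambda'$ lies in $[\mu_*/2,2\mu_*]$ on $[s_*-a,s_*+a]$. Therefore
$$\Lambda(s)-\Lambda(s_*)\ge\frac{\mu_*}2(a-t^\circ)-2\mu_*(s_*+a-s_0)-4\mu_0g_\xi.$$
If $s_0<1$, then $s_*+a-s_0=\Delta$. If $s_0=1$, then $s_*\ge3/4$, so $\mu_*\le n^{-5/2}$ and $2\mu_*(s_*+a-s_0)\le L/n^2$.

Insert these bounds in (6), and use $4\mu_0+4L\sqrt k/n\le L/8$ and $k\ge n\eta/2$. This yields
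$$\frac L8g_\xi+\frac\beta2(a-t^\circ)\le2\mu_*\Delta+\Pi+\frac{10L}{n^2}.\tag{10}$$

We claim that the right side is at most $\min(G,\beta a)/300$. Its last term is negligible, by (4) and $\beta a\ge10c_0Ln^{-3/2}$.

- In Case A, $\min(G,\beta a)\ge c_0\Psi_n/2$, so $\Pi\le0.0017\min(G,\beta a)$. Also $\Delta=o(a)$, so $\mu_*\Delta=o(\beta a)$. Finally, $\mu_*\Delta=O(1/(KL^3))=o(G)$, because $N\le L^3/\log n$.
- In Case B, $\beta a\le L^2a/n\le G$. Moreover $\Pi=0$ and $2\mu_*\Delta\le80c_0\beta a$.

This proves the claim. Hence (10) gives
$$a-t^\circ\le a/150,\qquad9\sqrt{n\log n}\,g_\xi\le0.24\,a.$$
Since $t\ge t^\circ-4g_\xi$, the function $H_\xi$ of Lemma 3(d) is at least $0.6a$ with posterior probability at least $1-e^{-n}$. It is concave in $\theta$ and bounded by $n$ in absolute value on $\Theta$. By Jensen's inequality, it is at least $a/2$ at the posterior mean. Lemma 3(d), (9) and (7) finish the proof for both estimators. ∎

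### A.2 Proofs for Section 3

By Lemma 1 and Lemma 2(d), it suffices in both proofs to bound the probability that the posterior mode is at distance more than $1/(2L)$ from $\theta^*$. The additional term $e^{-n}$ is absorbed because $N\le n$ and $L\ge1$.

**Proof of Theorem 3.** We use Proposition 2.1 of Klochkov and Zhivotovskiy (2021). For a $\mu$-strongly convex, $L'$-Lipschitz loss on a closed convex set and any $u\ge1$, the empirical minimizer has excess risk at most $CL'^2u\log(n)/(\mu n)$ with probability at least $1-e^{-u}$.

Apply this to $\ell+\mu\|\cdot\|^2/2$, with $\mu=1/(4KL)$ and $L'=2L$. On the resulting event, the mode $\tilde\theta$ satisfies
$$\frac{\|\tilde\theta-\theta^*\|^2}K\le\frac{CL^2u\log n}{\mu n}+\mu\|\tilde\theta-\theta^*\|,$$
and therefore
$$\|\tilde\theta-\theta^*\|^2\le\frac{CLu\log n}N+\frac1{16L^2}.$$
Take $u=cN/(L^3\log n)$ with $c$ small. If this $u$ is less than one, the theorem is trivial. ∎

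**Proof of Theorem 4.** The mode is $\vartheta_{j_*}$. Put $D_j=\|\vartheta_j-\theta^*\|$ and $\mu=1/(2K)$. Lemma 2(c) gives
$$\mathbb E[D_j\mid\text{earlier blocks}]\le D_{j-1}/2+3KL/\sqrt{n_j}.$$
By Lemma 2(a), $D_j$ has bounded differences $4KL/n_j$ in block $j$. Applying McDiarmid's inequality conditionally gives, for the sub-Gaussian norm,
$$\|D_j\|_{\psi_2}\le\tfrac12\|D_{j-1}\|_{\psi_2}+CKL\,2^{-j/2}.$$
Since $D_0\le1\le KL$, iteration yields $\|D_{j_*}\|_{\psi_2}\le C/\sqrt N$. The tail bound follows. ∎

### A.3 Auxiliary lemmas

**Lemma 1.** *Suppose that Assumptions 1 and 3 hold, and let $\omega(x,y)=\min\{p(x),1-p(x)\}/\mathbb P(Y=y\mid X=x)$. Then $0\le\omega\le1$ and $\mathbb E\omega^2\le2R^*_{0/1}$. For every fixed $\theta$,*
$$\mathbb E[\omega\,\ell(\theta,Z)]\ge R(\theta^*),\qquad\mathcal E(\theta)=\mathbb E\big[(1-\omega)\mathbf 1\{Y\ne\operatorname{sign}f_\theta(X)\}\big].$$
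*Moreover, $\mathcal E(\theta)=0$ whenever $\|\theta-\theta^*\|<1/L$.*

*Proof.* After weighting by $\omega$, each label has conditional mass $\min(p,1-p)$. Thus $\mathbb E\omega^2\le\mathbb E\omega=2R^*_{0/1}$. The hinge losses of the two labels sum to at least $2$, and exactly one label is misclassified. This proves the displayed claims.

Taking $\theta=\theta^*$ shows that $\ell(\theta^*,Z)=0$ almost surely on $\{\omega<1\}$. On this set, $\|\theta-\theta^*\|<1/L$ gives $\ell(\theta,Z)<1$, so no error occurs. ∎

The next lemma collects standard facts. Part (a) is the stability bound of Bousquet and Elisseeff (2002).

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. Fix $\vartheta\in\Theta$ and $\mu>0$. For a sample of size $m$, let $\tilde\theta$ minimize $r_m(\theta)+\mu\|\theta-\vartheta\|^2/2$ over $\Theta$.*

*(a) Replacing one observation moves $\tilde\theta$ by at most $2L/(\mu m)$.*

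*(b) $\mathbb Er_m(\tilde\theta)-R(\theta^*)\le\mu\|\theta^*-\vartheta\|\,\|\mathbb E\tilde\theta-\theta^*\|$.*

*(c) $\mathbb E\|\tilde\theta-\theta^*\|^2\le4KL^2/(\mu m)+K^2\mu^2\|\theta^*-\vartheta\|^2$.*

*(d) With prior $\pi_\vartheta$ and $\lambda=1/(\mu\sigma^2)$, the posterior mean is within $1/(4L)$ of $\tilde\theta$. So is a draw, with posterior probability at least $1-e^{-n}$.*

*Proof.* Adding the strong convexity inequalities for the two samples gives $\mu\|\tilde\theta-\tilde\theta'\|^2\le2L\|\tilde\theta-\tilde\theta'\|/m$, which is (a). For (b), take expectations in
$$r_m(\tilde\theta)-r_m(\theta^*)\le\frac\mu2\big(\|\theta^*-\vartheta\|^2-\|\tilde\theta-\vartheta\|^2\big)\le\mu\langle\theta^*-\vartheta,\theta^*-\tilde\theta\rangle.$$
By (a), $\mathbb ER(\tilde\theta)\le\mathbb Er_m(\tilde\theta)+2L^2/(\mu m)$. Combining this with (b), Assumption 2 and $uv\le(u^2+v^2)/2$ gives (c).

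For (d), let $\Phi$ be the penalized objective minus its minimum. The posterior density is proportional to $e^{-\lambda\Phi}$. Since $\Phi((\theta+\tilde\theta)/2)\le\Phi(\theta)/2$, a change of variables gives $\int_\Theta e^{-\lambda\Phi/2}\le2^d\int_\Theta e^{-\lambda\Phi}$. Also $\Phi(\theta)\ge\mu\|\theta-\tilde\theta\|^2/2$, so
$$\int\exp\big(16L^2(d+n)\|\theta-\tilde\theta\|^2\big)\,\hat\rho_\lambda(d\theta)\le2^d.$$
Now apply the inequalities of Jensen and Markov. ∎

The next lemma is the core of the lower bound. As in Feldman (2016), each possible sample has its own direction of overfitting. As in Burla and Livni (2026), a small linear term forces the minimizer into that direction. The new ingredient is a chain of constraints linking monomials of all degrees up to $q$. It gives quadratic growth of the population risk, while the effect of the linear term weakens only by a factor $\sqrt{\log n}$ along the chain.

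Put $M=20n^2$, $b=\lceil n/2-2\sqrt n\rceil$ and $D_0=\lfloor n^5/30\rfloor$. Let $\Xi$ be the set of $\xi\in\{-1,0,1\}^M$ with between $b$ and $b+4\sqrt n$ nonzero entries. Write points of $\mathbb R^D$ as $v=(r,t,w,y)$, where
$$r,t\in\mathbb R,\qquad w\in\mathbb R^M,\qquad y=(y^0,\dots,y^M)\in(\mathbb R^{D_0})^{M+1}.$$
Then $D\le n^7$ for large $n$. For $\chi\in\mathbb R^M$, write $u\otimes(1,\chi)=(u,\chi_1u,\dots,\chi_Mu)$.

**Lemma 3.** *Let $n$ be large, let $a>0$, and let $2\le q\le\sqrt n/100$ be an integer. There are vectors $J\varphi(\xi)\in\mathbb R^{D_0}$ for $\xi\in\Xi$, and convex $1$-Lipschitz functions $g_{j,\epsilon}:\mathbb R^D\to[0,\infty)$ vanishing at $0$ for $j\in[M]$ and $\epsilon=\pm1$, with the following properties. Let $\bar g$ be the average of all the $g_{j,\epsilon}$, and let $g_\xi=n^{-1}\sum_{j:\xi_j\ne0}g_{j,\xi_j}$. For all $v\in\mathbb R^D$ and $\xi\in\Xi$:*

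*(a) $\|v\|^2\le(2\|v\|+176a\sqrt n)\,\bar g(v)$.*

*(b) $\|J\varphi(\xi)\|^2\le4q$, and $g_\xi$ vanishes at every point*
$$\big(r,\ a,\ w,\ aJ\varphi(\xi)\otimes(1,\chi)\big),\qquad0\le r\le a,\quad\|w\|\le a,\quad\|\chi\|\le1.\tag{11}$$

*(c) There is $t^\circ\in[0,a]$ such that $|t-t^\circ|$, $r-t^\circ$ and $\|w\|-t^\circ$ are all at most $4g_\xi(v)$.*

*(d) $\|y^0\|\ge\sqrt q\,H_\xi(v)$, where $H_\xi(v)=t-9\sqrt{n\log n}\,g_\xi(v)-a/8$.*

*Proof.* **Construction.** For $A\subset[M]$ with $|A|\le q$, put
$$\varphi(\xi)_A=\binom b{|A|}^{-1/2}\xi^A,\qquad\xi^A=\prod_{j\in A}\xi_j.$$
Call the coordinates with $|A|=k$ *level $k$*. Each level of $\varphi(\xi)$ has squared norm at most $(1+4\sqrt n/(b-q))^q\le2$.

Put $\zeta=n^{-2/3}$. By the lemma of Johnson and Lindenstrauss (1984), a linear map into dimension $O(\varepsilon^{-2}\log|\Xi|)$ preserves all inner products among $|\Xi|$ vectors up to $\varepsilon$ times the product of their norms. Here $\|\varphi(\xi)\|^2\le\sqrt n$ and $\log|\Xi|=O(n\log n)$. Dimension $O(n^{14/3}\log n)\le D_0$ therefore suffices for a linear map $J$ with
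$$|\langle J\varphi(\xi),J\varphi(\xi')\rangle-\langle\varphi(\xi),\varphi(\xi')\rangle|\le\zeta^2/2\qquad(\xi,\xi'\in\Xi).\tag{12}$$

Let $\mathcal C$ be the convex hull of $0$ and all points (11). Define $\mathcal C_{j,\epsilon}$ in the same way, using only those $\xi$ with $\xi_j=\epsilon$. Set $g_{j,\epsilon}=\operatorname{dist}(\cdot,\mathcal C_{j,\epsilon})$. Part (b) follows.

Represent each point of $\mathcal C$ or $\mathcal C_{j,\epsilon}$ as a convex combination of the generators of that set. Its *lift* $u$ is the same combination of $0$ and the vectors $a\varphi(\xi)\otimes(1,\chi)$. Thus $u_A\in\mathbb R^{M+1}$, $u^0_\emptyset=t$ and $y=Ju$, with $J$ applied blockwise. Each level of $u$ has norm at most $2t$. For two such points, (12) gives
$$\big|\|J(u-u')\|^2-\|u-u'\|^2\big|\le\zeta^2(t+t')^2.\tag{13}$$
The same bound holds for block $0$ alone.

**The linking constraints.** For $k<q$, let $\gamma_k^2=(k+1)/(b-k)$, which lies in $[(k+1)/n,1]$. Define
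$$(Q_{j,\epsilon}u)_A=u_{A\cup\{j\}}-\epsilon\gamma_{|A|}u_A\qquad(j\notin A,\ |A|<q).$$
This operator has norm at most $\sqrt2$, and it annihilates the lifts of points of $\mathcal C_{j,\epsilon}$.

Fix $v$. Let $v^\circ$ be its projection on $\mathcal C$, with second coordinate $t^\circ$ and lift $u$. Then $\|v-v^\circ\|\le g_{j,\epsilon}(v)$ for all $(j,\epsilon)$. Since $b\ge n/4$, we get $\|v-v^\circ\|\le4g_\xi(v)$. Points of $\mathcal C$ satisfy $r\le t$, $\|w\|\le t$ and $t\le a$, so (c) follows.

Let $v'$ be the projection of $v$ on $\mathcal C_{j,\epsilon}$, with lift $u'$. Projection on $\mathcal C$ is nonexpansive and fixes $v'$, so $\|v^\circ-v'\|\le g_{j,\epsilon}(v)$. Using (13) and $t'\le t^\circ+\|u-u'\|$, we obtain
$$(1-\zeta)\|u-u'\|\le g_{j,\epsilon}(v)+2\zeta t^\circ.$$
Consequently,
$$\|Q_{j,\epsilon}u\|\le2g_{j,\epsilon}(v)+3\zeta t^\circ.\tag{14}$$

**Proof of (a).** Let $E_k\le4(t^\circ)^2$ be the squared norm of level $k$ of $u$, and put $T^2=\sum_{k<q}\gamma_k^2E_k$. Since $E_0\ge(t^\circ)^2$, we have $t^\circ\le\sqrt nT$.

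Define $T_j$ like $T$, but omitting the sets that contain $j$. Then
$$\|Q_{j,1}u\|+\|Q_{j,-1}u\|\ge\|(Q_{j,1}-Q_{j,-1})u\|=2T_j.$$
We have $T_j\le T$, and the average of $T_j^2$ is at least $(1-q/M)T^2$. So the average of $T_j$ is at least $T/2$. Averaging (14) gives $T/2\le2\bar g(v)+3\zeta\sqrt nT$, and hence $T\le8\bar g(v)$ for large $n$.

Next,
$$\Big(\sum_{k<q}E_k\Big)^2\le2\sum_{k<q}E_k\sum_{i\le k}E_i\le8(t^\circ)^2\sum_{k<q}(k+1)E_k\le8(t^\circ)^2nT^2.$$
Together with $E_q\le4t^\circ\sqrt nT$, this gives $\|u\|^2\le7t^\circ\sqrt nT$. By (13),
$$\|v^\circ\|^2\le4(t^\circ)^2+\|u\|^2\le11t^\circ\sqrt nT\le88a\sqrt n\,\bar g(v).$$
Since $\|v-v^\circ\|\le\min(\|v\|,\bar g(v))$, part (a) follows from $\|v\|^2\le2\|v-v^\circ\|^2+2\|v^\circ\|^2$.

**Proof of (d).** Choose a set $I$ of $b$ indices in the support of $\xi$, and define
$$\bar u_k=\binom bk^{-1/2}\sum_{A\subset I,\,|A|=k}\xi^Au^0_A.$$
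Then $\bar u_0=t^\circ$, and $|\bar u_k|$ is at most the norm of level $k$ of $u^0$. Counting the pairs $(j,A)$ gives
$$\bar u_{k+1}-\bar u_k=\frac1b\sum_{j\in I}\frac{\binom b{k+1}^{1/2}}{\binom{b-1}k}\sum_{A\subset I\setminus\{j\},\,|A|=k}\xi_j\,\xi^A\,(Q_{j,\xi_j}u)^0_A.$$
Apply the Cauchy–Schwarz inequality in $A$, using $\binom b{k+1}/\binom{b-1}k=b/(k+1)$, and then across levels. For every $k\le q$, (14) gives
$$|\bar u_k-t^\circ|\le\Big(\sum_{i=1}^q\frac bi\Big)^{1/2}\frac1b\sum_{j\in I}\|Q_{j,\xi_j}u\|\le\sqrt{n\log n}\,\big(8g_\xi(v)+3\zeta a\big).$$
The levels are orthogonal, so
$$\|u^0\|\ge\sqrt q\,\Big(t^\circ-\sqrt{n\log n}\,\big(8g_\xi(v)+3\zeta a\big)\Big).$$
Finally, $\|y^0\|\ge\|u^0\|-\zeta a-4g_\xi(v)$ and $t^\circ\ge t-4g_\xi(v)$. Since $\zeta\sqrt{n\log n}\to0$, part (d) follows for large $n$. ∎

The last lemma shows that an arbitrary prior acts like a radial penalty on a suitable subspace. The argument follows Milman's (1971) proof of Dvoretzky's theorem.

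**Lemma 4.** *Let $n$ be large, $2\le D\le n^7$, $d\ge n^{12}$ and $\lambda L\ge n^{10}$. Let $\mathcal B$ be the set of $(z,\tau)\in\mathbb R^D\times[0,\infty)$ of norm at most one. For every prior $\pi$, there are an orthonormal basis of $\mathbb R^d$ and a continuous function $h(\|z\|,\tau)$ on $\mathcal B$ with the following property.*

*Let $P\theta\in\mathcal B$ consist of the first $D$ coordinates of $\theta$ and the norm of the others. For every $L$-Lipschitz $F:\mathcal B\to\mathbb R$, the probability measure proportional to $e^{-\lambda F(P\theta)}\pi(d\theta)$ gives mass at least $1-e^{-n}$ to*
$$\Big\{\theta:\ (F+h)(P\theta)\le\min_{\mathcal B}(F+h)+9L/n^2\Big\}.$$

*Proof.* Put $\varepsilon=n^{-2}$. For $U\in SO(d)$, let $P_U$ be the map $P$ in the basis $U$. For $\nu\in\mathcal B$, define
$$h_U(\nu)=-\frac1\lambda\log\int e^{-\lambda L\|P_U\theta-\nu\|}\,\pi(d\theta).$$
This is $L$-Lipschitz in $\nu$, and also in $U$ for the Hilbert–Schmidt norm. Let $h$ be its Haar average. By invariance under rotations of the first $D$ coordinates, $h$ depends only on $(\|z\|,\tau)$.

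An $L$-Lipschitz function on $SO(d)$ deviates from its mean by more than $L\varepsilon$ with probability at most $2e^{-cd\varepsilon^2}\le2e^{-cn^8}$ (Meckes, 2019, Theorem 5.17). Every subset of $\mathcal B$ contains an $\varepsilon$-net of itself with at most $(3/\varepsilon)^{D+1}=e^{O(n^7\log n)}$ points. A union bound therefore gives a basis $U$ with $\sup_{\mathcal B}|h_U-h|\le3L\varepsilon$. Fix this basis.

Let $F_*=\min(F+h)$, attained at $\nu_*$. Since $F(P\theta)\le F(\nu_*)+L\|P\theta-\nu_*\|$, the normalizing integral is at least $e^{-\lambda(F_*+3L\varepsilon)}$.

Take an $\varepsilon$-net of $\{F+h>F_*+9L\varepsilon\}$. If $P\theta$ is within $\varepsilon$ of a net point $\nu$, then
$$F(P\theta)\ge F(\nu)+L\|P\theta-\nu\|-2L\varepsilon.$$
Such $\theta$ contribute at most $e^{-\lambda(F(\nu)+h_U(\nu)-2L\varepsilon)}\le e^{-\lambda(F_*+4L\varepsilon)}$ to the integral. The exceptional probability is thus at most $(3/\varepsilon)^{D+1}e^{-\lambda L\varepsilon}\le e^{-n}$. ∎
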